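# The Best Lexicographic Order for Greedy Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** A total order on the arcs of a network induces a lexicographic preference on its $(s,t)$-paths. Faigle, Kern and Peis showed that greedy augmentation under such a preference uses no path twice. With $n$ vertices and $m\ge 2n$ arcs, this allows $2^{O(n\log(m/n))}$ augmentations. We determine how much can be gained by choosing the arc order well, when it may depend on the digraph but not on the capacities. For simple digraphs with $2n\le m\le n^2$, the worst case under the best order is $2^{\Theta(n\log(m/n)/\log n)}$ augmentations. In terms of the number of arcs alone it is $2^{\Theta(m/\log m)}$. Randomization does not lead to a polynomial bound either: for every distribution on the arc orders of a large complete digraph, some fixed capacities force $2^{n^{\Omega(1)}}$ augmentations with probability at least $1/2$.

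**Keywords** Greedy algorithm · Max flow · Lexicographic order · Lower bound

## 1 Introduction

Let $G=(V,E)$ be a loopless digraph with source $s$ and sink $t$, and write the max flow problem in the path form

$$\max\Big\{\sum_{P\in\mathcal P}x_P \;\Big|\; l\le \sum_{P\in\mathcal P}x_PP\le u\Big\}. \tag{1}$$

Here $\mathcal P\subseteq\{-1,0,1\}^E$ consists of the simple $(s,t)$-paths, with entry $1$ on forward arcs and $-1$ on backward arcs. A path $P$ is *residual* for a feasible flow $f$ if $l\le f+\varepsilon P\le u$ for some $\varepsilon>0$. Given a preference relation on $\mathcal P$, the *greedy algorithm* repeatedly takes a most preferred residual path and sends as much flow along it as the capacities allow.

Faigle, Kern and Peis [7] study this algorithm on conformal systems, which generalize path systems. They exhibit two preference relations that satisfy their compatibility condition on every conformal system. The first prefers short paths and needs at most $|E|^2$ augmentations. The second is the subject of this paper.

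**Lexicographic Preferences** Fix a total order $<$ on $E$, and call $e$ *lighter* than $e'$ if $e<e'$. We prefer $P$ to $Q$ if the heaviest arc that lies on exactly one of the two paths lies on $Q$. Equivalently, give the $i$th lightest arc the length $2^i$ in both directions and prefer shorter paths. From now on, the greedy algorithm always uses this preference.

By [7, Theorem 1], no path is used twice. With $n$ vertices and $m\ge 2n$ arcs, the number of augmentations is therefore at most $|\mathcal P|\le 2^{O(n\log(m/n))}$. All logarithms are binary.

**Questions** One of the questions in [7] is which preference relations guarantee polynomially many augmentations. For lexicographic preferences, the arc order is ours to choose, and so we ask:

- How many augmentations are needed under the best arc order for a given digraph?
- Does a randomly chosen order give a polynomial bound?

**Assumptions** The arc order may depend on the digraph in any way, but it is fixed before the capacities are known. Our upper bound holds for all real capacities $l\le u$ and all feasible initial flows. Our lower bounds use $l=0$, integral $u\ge0$ and the zero initial flow. A digraph is *simple* if no two arcs have the same tail and the same head.

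**Our Results** For large $n$ and $2n\le m\le n^2$, put

$$\kappa=\kappa(n,m)=\frac{n\log(m/n)}{\log n}.$$

Section 2 describes the recursive structure of a lexicographic run. In Sect. 3 we use it to show that every simple digraph with at most $n$ vertices and $m$ arcs has an order that guarantees $2^{O(\kappa)}$ augmentations (Theorem 1). In Sect. 4 we construct such a digraph on which *every* order needs $2^{\Omega(\kappa)}$ augmentations for suitable capacities (Theorem 2).

Thus, at every density in this range, a good order improves the exponent in the path-counting bound by a factor of order $\log n$, and no larger improvement is possible. In terms of $m$ alone, the worst case under the best order is $2^{\Theta(m/\log m)}$ (Corollary 1), while a poor order can need $2^{\Omega(m)}$ augmentations. Section 5 shows that on the complete digraph, every distribution on orders needs $2^{n^{\Omega(1)}}$ augmentations with probability at least $1/2$, for capacities fixed before the order is drawn (Theorem 3).

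**Related Results** Exponential examples are known for other prescribed rules. Dean et al. [4] give one for depth-first search. Zadeh [12] gives one for successive shortest paths in min cost flow (see also [5]), and our bridge networks adapt his nested construction. In those examples the rule's data come with the instance, whereas Theorem 2 has to defeat all $|E|!$ orders of one digraph. Our two questions are the lexicographic counterparts of the open problem on cyclic orderings in [7, Sect. 5], which we do not address. Friedmann et al. [8] prove a subexponential lower bound for the simplex method with Bland's rule and a uniformly random order of the variables. We know of no earlier bounds for the best lexicographic order beyond those that follow from [7]. Standard tools are credited where they are used.

## 2 Lexicographic Runs

The heaviest arc of a non-empty path is called its *top arc*. We will split paths at their top arcs. The pieces need not be saturated by an augmentation, so we work with a slightly more general process.

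**Definition 1** Let $U\subseteq V$ and $a,b\in U$. An *$(a,b)$-run in $U$* is a finite sequence of steps $f_{i+1}=f_i+\varepsilon_iP_i$ with $\varepsilon_i>0$. The $f_i$ are vectors on the arcs of $G[U]$ that respect the capacities, and $P_i$ is the most preferred $(a,b)$-path in $G[U]$ that is residual for $f_i$. Step $i$ is *saturating* if $P_i$ is not residual for $f_{i+1}$.

Every finite initial part of the greedy algorithm is an $(s,t)$-run in $V$ whose steps are all saturating. If $a=b$, all paths are empty and no step is saturating.

### 2.1 Monotonicity

Consider an $(a,b)$-run in $U$ and an arc $g$. Let $S_i(g)$ be the set of vertices that can be reached from $a$ by a path in $G[U]$ that is residual for $f_i$ and uses only arcs lighter than $g$. Let $T_i(g)$ be the set of vertices from which $b$ can be reached in this way.

**Lemma 1** *We have $S_{i+1}(g)\subseteq S_i(g)$ and $T_{i+1}(g)\subseteq T_i(g)$.*

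*Proof* This is the argument of Edmonds and Karp [6]. Let $d_i(v)$ be the residual distance from $a$ to $v$ for $f_i$, with the lengths from Sect. 1. Step $i$ opens only reverses of arcs on the shortest path $P_i$, and these lead from larger to smaller values of $d_i$. Hence $d_{i+1}\ge d_i$. The lengths are distinct powers of two, so $v\in S_i(g)$ holds exactly when $d_i(v)$ is less than the length of $g$. The second inclusion is symmetric. $\square$

### 2.2 The Tree of a Run

Let $a\neq b$. By Lemma 1, the top arcs of $P_1,P_2,\dots$ are non-decreasing. The steps with a given top arc $g$ are therefore consecutive, and we call them a *stage*.

Let $S$ and $T$ be the sets $S_i(g)$ and $T_i(g)$ at the first step of this stage. Both are connected in the undirected sense. They are disjoint, since otherwise some residual $(a,b)$-path would use only arcs lighter than $g$. By Lemma 1, every path of the stage consists of a path in $S$, the arc $g$, and a path in $T$. In particular, $g$ is always traversed from its end $x\in S$ to its end $y\in T$.

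The initial pieces form an $(a,x)$-run in $S$. Indeed, only they change the flow in $G[S]$, and a better residual $(a,x)$-path in $G[S]$ would give a better residual $(a,b)$-path. Likewise, the final pieces form a $(y,b)$-run in $T$. We call these two runs the *children* belonging to the stage. The child in $T$ *discards* $S$, and the child in $S$ *discards* $T$.

Applying this construction to all stages, and then recursively to all children, gives a finite rooted tree. Top arcs strictly decrease along each branch.

**Lemma 2** *The number of saturating steps of a run is at most the number of nodes of its tree.*

*Proof* A saturating step in the stage of $g$ either blocks $g$ or is saturating in one of the two children. Only the last step of the stage can block $g$. By induction, the number of saturating steps is at most the total number of stages in the tree, and each stage contributes two nodes. $\square$

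## 3 Running Time for a Good Arc Order

We obtain good orders from colourings $\chi:E\to\{1,\dots,W\}$. An order *follows* $\chi$ if $e<e'$ implies $\chi(e)\le\chi(e')$.

**Definition 2** A *region family* consists of pairwise disjoint sets $L_1,R_1,\dots,L_W,R_W\subseteq V$, each of which is empty or connected in the undirected sense. It *matches* an arc $e$ if $e$ has an end in $L_{\chi(e)}\cup R_{\chi(e)}$. We denote by $q(\chi)$ the largest number of arcs matched by a region family.

### 3.1 Counting the Nodes

Fix an order that follows $\chi$, and consider a run in $U$. The *colour* of a stage, and of its two children, is the colour of its top arc. The *cost* of a child is the number of arcs of $G[U]$ that have the child's colour and have an end in the discarded set. The top arc is such an arc, so each cost is at least 1.

The key fact is that a run cannot have many cheap children of one colour. The inequality has the same form as the known one for important separators (see [9]).

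**Lemma 3** *For every run and every colour $c$, the sum of $4^{-\mathrm{cost}}$ over the children of colour $c$ is at most $1$.*

*Proof* Let $g_1<\dots<g_p$ be the top arcs of the stages of colour $c$, and let $S^1,\dots,S^p$ be their sets $S$. For an interval $I=\{\alpha,\dots,\beta\}$ of indices and $i\in I$, let $q_i(I)$ be the number of arcs $h$ of $G[U]$ that satisfy $g_\alpha\le h\le g_\beta$ and have an end in $S^i$. All these arcs have colour $c$.

*Claim* Every interval $I$ satisfies $\sum_{i\in I}4^{-q_i(I)}\le 1/2$.

*Proof of claim* We use induction on $|I|$, the empty case being trivial. Follow the first path of the stage of $g_\beta$ until it first meets an arc $h\ge g_\alpha$, and let $z$ be the vertex at which it enters $h$. Then $g_\alpha\le h\le g_\beta$. At that time, $z$ is reachable from the source along residual arcs lighter than $g_\alpha$. By Lemma 1 this was also true at all earlier times. Hence $z\in S^i$ for every $i\in I$, and $h$ is counted in every $q_i(I)$.

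Split $I$ into $I^-=\{i\in I\mid g_i<h\}$, $I^+=\{i\in I\mid g_i>h\}$, and at most one index with $g_i=h$. For $i\in I^\pm$, the arc $h$ is not counted in $q_i(I^\pm)$, so $q_i(I)\ge q_i(I^\pm)+1$. The sum is therefore at most $\frac14(\frac12+\frac12+1)=\frac12$. This proves the claim.

Taking $I=\{1,\dots,p\}$ shows that the children discarding a set $S$ contribute at most $1/2$. By symmetry, so do the children discarding a set $T$. $\square$

**Proposition 1** *If the arc order follows $\chi$, the greedy algorithm makes at most $2^{3q(\chi)+W}$ augmentations.*

*Proof* Take any finite initial part of the algorithm and a node of its tree. The children on the branch from the root to this node have a non-increasing sequence of colours. Call the sum of their costs the *total cost* of the node.

*Claim* The total cost is at most $q=q(\chi)$.

*Proof of claim* Let $L_c$ be the union of the sets $S$ discarded by the children of colour $c$ on the branch. Define $R_c$ in the same way from the discarded sets $T$. The discarded sets are pairwise disjoint, because each of them avoids the vertex set of the child, which contains all later ones.

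Along the branch, the source changes only when a set $S$ is discarded. The new source is then adjacent to $S$, and it belongs to the next discarded set of type $S$, if there is one. Since the colours are non-increasing, the sets that make up $L_c$ are consecutive in this sequence. So $L_c$ is empty or connected. The same holds for $R_c$, and we have a region family.

An arc counted in the cost of a child is matched by this family. It lies in the induced subgraph of the parent but not in that of the child, so it is counted only once along the branch. This proves the claim.

Now fix a colour sequence. By Lemma 3 and induction on its length, the sum of $4^{-\text{total cost}}$ over the nodes with this sequence is at most $1$. Hence there are at most $4^q$ such nodes. Since costs are at least 1, only sequences of length at most $q$ occur. There are $\binom{q+W}{W}\le2^{q+W}$ non-increasing sequences of such lengths. Lemma 2 completes the proof. $\square$

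### 3.2 Choosing the Colours

**Theorem 1** *Let $n$ be sufficiently large and $2n\le m\le n^2$. Every simple digraph with at most $n$ vertices and at most $m$ arcs has an arc order under which the greedy algorithm makes at most $2^{O(\kappa)}$ augmentations, for all terminals, real capacities and feasible initial flows.*

*If $m\le n^{5/4}$, parallel arcs may be allowed, and a uniformly random order has this property with probability at least $1-2^{-n}$.*

*Proof* Suppose first that $m>n^{5/4}$, so that $\kappa>n/4$. Number the vertices, put $W=n$, and colour an arc with ends $i$ and $j$ by $i+j$ modulo $n$. Each vertex meets at most two arcs of any colour and lies in at most one region. Thus $q(\chi)\le 2n$, and Proposition 1 gives the bound $2^{7n}$.

Now let $m\le n^{5/4}$. Put $W=\lceil\sqrt n\,\rceil$ and colour the arcs independently and uniformly. A region family is determined by a forest together with one vertex from each non-empty region. For large $n$, the number of families is therefore at most

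$$(\mathrm e\,m/n)^n\,(n+1)^{2W}\le (m/n)^{3n}.$$

A fixed family matches the arcs independently, each with probability at most $2/W$. Let $q=\lceil20\kappa\rceil\ge 20n/\log n$. For large $n$, the probability that the family matches at least $q$ arcs is at most

$$\Big(\frac{2\mathrm e\,m}{Wq}\Big)^q\le\big(n^{-1/4}\log n\big)^q\le n^{-q/5}\le (m/n)^{-4n}.$$

So $q(\chi)<q$ with probability at least $1-2^{-n}$. Since $W=O(\kappa)$, Proposition 1 gives the asserted bound. Ordering each colour class uniformly at random produces a uniformly random order of $E$. $\square$

## 4 Digraphs Without a Better Order

We first describe a network that is slow under particular orders. We then build a digraph that contains a suitably ordered copy of it, however its arcs are ordered.

### 4.1 Bridge Networks

We write $X'$ and $X''$ for the first and last vertex of a directed path $X$.

**Definition 3** A *bridge network of depth $k$* consists of a directed $(s,t)$-path, the *rail*, and $4k$ pairwise vertex-disjoint directed paths, the *ears*. The ears of *level* $j\in\{1,\dots,k\}$ are called $A_j,B_j,C_j,D_j$. Each ear meets the rail exactly in its two ends, and the ends appear along the rail in the order

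$$\begin{aligned}&A_k',C_k',C_k'',B_k',\ \dots,\ A_1',C_1',C_1'',B_1',\\ &A_1'',D_1',D_1'',B_1'',\ \dots,\ A_k'',D_k',D_k'',B_k''.\end{aligned}\tag{2}$$

The network is *graded* by an arc order if the top arcs of $A_1,B_1,C_1,D_1,A_2,\dots,D_k$ increase in this order and are heavier than all rail arcs between $A_k'$ and $B_k''$.

**Lemma 4** *A graded bridge network of depth $k$ has integral capacities $1\le u\le3^k$ for which the greedy algorithm, with $l=0$ and starting from zero, makes exactly $3^k$ augmentations. Each sends one unit, and the final flow is $u$.*

*Proof* For $k=0$, give the rail capacity $1$. For $k\ge1$, put $\mu=3^{k-1}$. The rail from $B_k'$ to $A_k''$ and the ears of the lower levels form a graded bridge network $M$ of depth $k-1$. Give $M$ its capacities by induction, and assign

- capacity $\mu$ to the ears of level $k$ and to the two rail segments parallel to $C_k$ and $D_k$;
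- capacity $3\mu$ to the rail before $A_k'$ and after $B_k''$;
- capacity $2\mu$ to the four remaining rail segments.

The greedy algorithm fills $M$ in $\mu$ unit steps. A path $P$ is residual for $f$ exactly when $-P$ is residual for $u-f$, with the same step length. So the algorithm run from the sink of $M$ to its source empties the full network $M$ in $\mu$ unit steps.

An $(s,t)$-path goes from $A_k'$ to a terminal of $M$, possibly crosses $M$ to the other terminal, and continues to $B_k''$. Outside $M$ it uses only forward arcs. The algorithm has three phases.

1. Paths without ears of level $k$ are preferred to all others. They follow the rail outside $M$. The algorithm thus fills $M$ in $\mu$ unit steps, which also fills the segments parallel to $C_k$ and $D_k$.
2. Paths avoiding $C_k$ and $D_k$ are preferred to all others. The residual ones use $A_k$, cross $M$ backwards and use $B_k$. The algorithm empties $M$ in $\mu$ unit steps, which fills $A_k$ and $B_k$.
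3. Every residual path now uses $C_k$, crosses $M$ forwards and uses $D_k$. After $\mu$ further unit steps, all arcs are full. $\square$

A bridge network of depth $k$ needs only $O(k)$ arcs. So a poor order can cause $2^{\Omega(|E|)}$ augmentations.

### 4.2 Two Routing Tools

Let $\Gamma=\mathbb Z_2^p$ and $w=2^p$. Divide the $p$ coordinates into $r$ groups of size at most $d$. The *Beneš network* [3] has layers $0,\dots,2r$, each a copy of $\Gamma$. For $1\le i\le r$, there is an arc from $x$ in layer $i-1$ to $y$ in layer $i$ whenever $x$ and $y$ agree outside group $i$. The same rule defines the arcs from layer $2r-i$ to layer $2r-i+1$.

For $x,z,y\in\Gamma$, there is a unique directed path $[x,z,y]$ from $x$ in layer $0$ through $z$ in layer $r$ to $y$ in layer $2r$. Its vertices in layers $i$ and $2r-i$ agree with $z$ on groups $1,\dots,i$. On the other groups they agree with $x$ and $y$, respectively.

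**Lemma 5** *Let $x_1,\dots,x_\nu\in\Gamma$ be distinct and let $y_1,\dots,y_\nu\in\Gamma$ be distinct. There are $z_1,\dots,z_\nu$ such that, for every $\gamma\in\Gamma$, the paths $[x_i,z_i+\gamma,y_i]$ are vertex-disjoint. If $x_i=y_i$ for all $i$, one may take $z_i=x_i$.*

*Proof* Adding $\gamma$ to all middle vertices permutes each layer, so it suffices to treat $\gamma=0$. The last assertion is then clear. The first is the classical rearrangeability property, proved by induction on $r$ from the trivial case $r=0$.

Delete group 1 from all $x_i$ and $y_i$, and regard the resulting pairs as the edges of a bipartite multigraph. By König's theorem, its edges can be properly coloured with the possible values of group 1. Use these colours as group 1 of the $z_i$. Paths of different colours are then disjoint. Paths of one colour have distinct entries and distinct exits in a Beneš network with $r-1$ groups, to which the induction hypothesis applies. $\square$

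The second tool is a directed version of the fault-tolerant paths of Alon and Chung [1]. The depth-first search argument is taken from [2].

**Lemma 6** *If $w\ge8$, there is a simple digraph $H$ on $\Gamma$ with at most $128w$ arcs in which every set of at least $w/2$ vertices contains a directed path with $w/4$ vertices.*

*Proof* Choose $128w$ ordered pairs independently and uniformly, and drop loops and repetitions. For two given disjoint sets of size $w/8$, the probability that no arc leads from the first to the second is at most $\mathrm e^{-2w}$. There are at most $3^w$ such pairs of sets, so some outcome $H$ has an arc for each pair.

Run depth-first search on the subgraph induced by the given vertex set. At some moment there are equally many finished and unvisited vertices. No arc leads from the former to the latter, so both sets have fewer than $w/8$ elements. The remaining vertices are on the stack and form a directed path. $\square$

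### 4.3 The Construction

Take five copies $X_0,\dots,X_4$ of $\Gamma$, with indices modulo 5. *Block $i$* consists of a copy $H_i$ of $H$ on $X_i$ and a Beneš network $N_i$ with first layer $X_i$, last layer $X_{i+1}$ and new inner layers. Add a source $s$ with arcs to all vertices of $X_0\cup\dots\cup X_4$, and a sink $t$ with arcs from all these vertices. The resulting simple digraph $G$ satisfies

$$|V|=10rw+2,\qquad |E|\le 10rw\,2^d+650w. \tag{3}$$

Under a given order, one block will be richest in heavy arcs. It supplies the top arcs of the ears, and the other four blocks attach them to a light rail in the right order.

**Proposition 2** *Let $w\ge2^{11}$. Under every arc order, $G$ contains a graded bridge network with terminals $s,t$ and depth at least $w/2048$.*

*Proof* Put $\nu=w/256$. A *crossing* of block $i$ is a directed path from $X_i$ to $X_{i+1}$ that uses only arcs of that block. Let $\tau$ be the heaviest arc for which some block has $\nu$ vertex-disjoint crossings, each with top arc at least $\tau$. Such an arc exists, because every block has $w$ disjoint crossings.

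Fix these crossings. By cyclic symmetry, we may assume that they lie in block 2. By maximality, $\tau$ is the top arc of one of them. Call an arc *heavy* if it is heavier than $\tau$. Then:

(a) No block has $\nu$ disjoint crossings that all contain a heavy arc.

(b) Every arc outside block 2 is either heavy or lighter than $\tau$.

*Good elements.* For $i\in\{0,4\}$ and $x\in\Gamma$, let $\varphi_i(x)$ be the fraction of all $z\in\Gamma$ for which the path $[x,z,x]$ in $N_i$ contains a heavy arc. For fixed $\gamma$, the paths $[x,x+\gamma,x]$ with $x\in\Gamma$ are disjoint crossings. Applying (a) and averaging over $\gamma$ gives $\sum_x\varphi_i(x)<\nu$. So fewer than $32\nu$ elements have $\varphi_i(x)>1/32$.

Vertex-disjoint arcs of $H_0$ extend to disjoint crossings if we append $[y,y,y]$ at each head $y$. By (a), a maximal set of vertex-disjoint heavy arcs of $H_0$ has fewer than $2\nu$ ends. These ends cover all heavy arcs of $H_0$.

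Call $x\in\Gamma$, and each of its copies, *good* if $x$ is not one of these ends and $\varphi_0(x),\varphi_4(x)\le1/32$. Fewer than $66\nu<w/2$ elements are not good.

*The rail.* By Lemma 6, $H_0$ contains a directed path consisting of $2\nu$ good vertices. By (b), its arcs are lighter than $\tau$. Add $s$ and $t$ at its ends to obtain the rail. Put $K=\nu/4$, and label the $8K$ inner vertices of the rail according to (2) with $k=K$.

*The middle parts of the ears.* Using Lemma 5, join $\nu$ good vertices of $X_1$ by disjoint paths in $N_1$ to the first vertices of our crossings of block 2. Likewise, join their last vertices through $N_3$ to $\nu$ good vertices of $X_4$. This gives $4K$ disjoint directed paths from $X_1$ to $X_4$, with good ends and with top arcs at least $\tau$. Sort these extended paths by their top arcs, and assign them in increasing order to $A_1,B_1,C_1,D_1,\dots,D_K$.

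*The links.* To complete an ear, we need a link in $N_0$ from its prescribed first rail vertex to its middle part, and a link in $N_4$ from its middle part to its prescribed last rail vertex. Lemma 5 supplies disjoint links for every $\gamma$. In the spirit of routing through random intermediate vertices [11], choose $\gamma$ uniformly at random.

Each link then has the form $[x,z,y]$, with $x,y$ good and $z$ uniformly distributed. Its first half lies in $[x,z,x]$ and its second half lies in $[y,z,y]$. So it contains a heavy arc with probability at most $1/16$. A level has eight links, so with probability at least $1/2$ none of them contains a heavy arc. For some $\gamma$, at least $K/2=w/2048$ levels have this property.

Keep these levels and delete the ears of the others. The remaining ends still follow the pattern (2). By (b), all arcs of the remaining links are lighter than $\tau$, so each ear has the same top arc as its middle part. The bridge network is therefore graded. $\square$

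**Theorem 2** *Let $n$ be sufficiently large and $2n\le m\le n^2$. There is a simple digraph with terminals $s,t$, at most $n$ vertices and at most $m$ arcs that has the following property. For every arc order, there are integral capacities $0\le u\le2^n$ for which the greedy algorithm, with $l=0$ and starting from zero, makes $2^{\Omega(\kappa)}$ augmentations.*

*Proof* Put $d=\lfloor\log(m/n)\rfloor$ and $\rho=\lceil(\log n)/d\rceil\le 2(\log n)/d$. Let $w$ be the largest power of two not exceeding $n/(400\rho)$, and let $r=\lceil(\log w)/d\rceil\le\rho$. By (3), the digraph $G$ has at most $n/40+2\le n$ vertices and at most $m/40+650n/400\le m$ arcs. Moreover,

$$w\ge\frac{n}{800\rho}\ge\frac{nd}{1600\log n}\ge\frac{\kappa}{3200},$$

which exceeds $2^{11}$ for large $n$.

Given an order, take the bridge network from Proposition 2. Its depth $k$ satisfies $w/2048\le k\le n/8$. Give it the capacities of Lemma 4 and give all other arcs capacity zero. The algorithm then makes $3^k$ augmentations. $\square$

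**Corollary 1** *Under the best capacity-independent arc order, the worst-case number of augmentations is $2^{\Theta(m/\log m)}$ over all digraphs with $m$ arcs. On the complete digraph with $n$ vertices it is $2^{\Theta(n)}$.*

*Proof* A digraph with $m$ arcs has at most $2m$ non-isolated vertices. For the first statement, apply Theorem 1 with parameters $(2m,4m)$ and Theorem 2 with parameters $(\lfloor m/2\rfloor,m)$. For the second, apply both with parameters $(n,n^2)$. Additional arcs receive capacity zero. $\square$

## 5 Random Orders

The capacities in Theorem 2 depend on the order. One might therefore hope for a polynomial bound when the order is drawn after the capacities have been fixed.

**Theorem 3** *There is a constant $c>0$ with the following property for all sufficiently large $n$. For every probability distribution on the arc orders of the complete digraph with $n$ vertices and terminals $s,t$, there are integral capacities $u$ for which the greedy algorithm, with $l=0$ and starting from zero, makes at least $2^{n^c}$ augmentations with probability at least $1/2$.*

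*Proof* We first treat the uniform distribution on a special network.

*Claim* For large $k$, there is a capacitated network $F$ with $k^{O(1)}$ arcs on which a uniformly random order causes $3^k$ augmentations with probability at least $3/4$.

*Proof of claim* We use Valiant's amplifier [10]. Let $Z_0$ be a single arc. Let $Z_{j+1}$ consist of two parallel branches, each made of two copies of $Z_j$ in series. If the arcs are present independently with probability $x$, then $Z_j$ has a directed path between its terminals with probability $\psi^{(j)}(x)$, the $j$th iterate of $\psi(x)=1-(1-x^2)^2$.

The increasing map $\psi$ has the fixed points $0$, $\theta=(\sqrt5-1)/2$ and $1$ in $[0,1]$, with $\psi'(0)=\psi'(1)=0$ and $\psi'(\theta)>1$. Hence some $j=O(\log k)$ satisfies

$$\psi^{(j)}(\theta-k^{-2})\le k^{-2},\qquad \psi^{(j)}(\theta+k^{-2})\ge1-k^{-2}. \tag{4}$$

Take a bridge network of depth $k$ with single-arc ears and $8k+1$ rail arcs, so that $s$ and $t$ have degree 1. Give it the capacities of Lemma 4 and call its $12k+1$ arcs *old*. Number the ears $A_1,B_1,\dots,D_k$ from $1$ to $4k$. In series with the $i$th ear, insert an *amplifier*: a copy of $Z_j$ in which every arc is subdivided into $\ell_i=100k+i$ arcs of capacity $3^k$. This defines $F$.

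Generate the order by independent uniform labels in $[0,1]$. Let $Q_i$ be the most preferred directed path through the $i$th amplifier, and let $\beta_i$ be the label of its top arc. Then $\Pr[\beta_i\le x]=\psi^{(j)}(x^{\ell_i})$. By (4), with probability at least $1-8/k$ we have $|\beta_i^{\ell_i}-\theta|\le k^{-2}$ for all $i$. In that case

$$\ln(1/\beta_i)=\big(1+O(k^{-2})\big)\ln(1/\theta)/\ell_i.$$

Since $\ell_{i+1}/\ell_i\ge1+1/(104k)$ and $\theta>1/2$, it follows for large $k$ that

$$2^{-1/(100k)}<\beta_1<\dots<\beta_{4k}.$$

All old labels are below $2^{-1/(100k)}$ with probability $2^{-(12k+1)/(100k)}>0.9$. So with probability at least $3/4$, the old arcs and the $Q_i$ form a graded bridge network.

The algorithm never leaves this subnetwork. Indeed, suppose that the current flow is supported on it. A path that enters an amplifier passes from one of its terminals to the other, and the only backward arcs available there are those of $Q_i$. As in Lemma 1, these arcs create no forward passage better than $Q_i$, and $Q_i$ is never full. A backward passage needs a backward arc between any two consecutive layers of the amplifier, so it is the reverse of $Q_i$.

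The flow on each ear is limited by its old arc. Hence the run is the one in Lemma 4, which proves the claim.

Now fix an arbitrary order on the complete digraph. Subdivide every arc of $F$, except the two at $s$ and $t$, into $\ell=16|E(F)|$ arcs of the same capacity. For $k=\lfloor n^c\rfloor$ and small $c>0$, the result has at most $n$ vertices. Embed it by a uniformly random injection that fixes $s$ and $t$, and give all other arcs capacity zero.

The algorithm behaves as it does on $F$ when the arcs of $F$ are ordered by the top arcs of their subdividing paths. The two arcs at $s$ and $t$ lie on every path, so their ranks do not matter.

The *core* of a subdividing path is obtained by deleting its two end vertices. The cores are vertex-disjoint and have equal length, so their images are exchangeable. Their top arcs therefore appear in uniformly random order.

The $\ell/2$ odd-numbered arcs of a subdividing path are also vertex-disjoint and exchangeable. So its first arc is its top arc with probability at most $2/\ell$. The even-numbered arcs give the same bound for its last arc. With probability at least $1-4|E(F)|/\ell=3/4$, every subdividing path thus has the same top arc as its core.

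By the claim, these random capacities cause $3^k\ge2^{n^c}$ augmentations with probability at least $1/2$. This holds for every fixed order, and the distribution of the capacities does not depend on the order. Averaging over the given distribution on orders yields one capacity vector with the asserted property. $\square$

## 6 Open Problems

The proof of Theorem 1 relies on connected vertex sets. Does every regular max flow problem, or even every conformal system in the sense of [7], have an order of its ground set that guarantees $2^{O(|E|/\log|E|)}$ augmentations? For random orders and fixed capacities, we do not know the best exponent $c$ in Theorem 3. Finally, our lower bounds do not cover orders that are chosen with knowledge of the capacities. Does every capacitated network have an arc order under which polynomially many augmentations suffice?
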